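\documentclass[runningheads]{llncs}
\usepackage{amssymb,amsmath}
\begin{document}
\pagestyle{headings}

\newcommand{\nmc}{\mathrel{|\!\!\sim}}
\newcommand{\default}[3]{\dfrac{#1 : #2}{#3}}
\newcommand{\Ack}{\mathrm{Ack}}
\newcommand{\pr}{\mathrm{pr}}
\newcommand{\code}{\mathrm{code}}

\title{Axioms and Auxiliary Atoms for Reiter's Default Inference over Finite Languages}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Axioms and Auxiliary Atoms for Default Inference}
\institute{}
\maketitle

\begin{abstract}
Zhang showed that cautious cut is essentially the only law of skeptical default
inference, provided that one may add tokens and choose the consistency predicate.
We study the representation problem in Reiter's own logic, with classical
consistency, finite propositional languages, and arbitrary defaults (not
necessarily normal, and with any number of justifications).

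Every consequence relation that satisfies cut and the usual classical closure
conditions can be represented with auxiliary atoms. Let $h(n)$ be the number of
them needed in the worst case for a language of $n$ atoms. We determine $h(n)$ to
within $1+o(1)$, in terms of the length function of Higman's lemma. It tends to
infinity, but {\em more slowly than the inverse of any multiply recursive
function}. It equals $2$ for every $n$ from $5$ up to the Ackermann number
$\Ack_{7198}(158385)$, and its unboundedness cannot be proved in arithmetic with
$\Sigma_2$-induction.

It follows that, for each fixed number of auxiliary atoms, no set of rules
characterizes the representable relations. With no auxiliary atoms, we show that
representability of a relation given by its full table is NP-complete, and that no
finite set of first-order postulates characterizes it.
\end{abstract}

\section*{Introduction}

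A form of nonmonotonic reasoning can be described in two ways. One can give a
{\em mechanism} that produces conclusions from premises, or one can list the
{\em laws} that relate the conclusions drawn from different premises. A
representation theorem says that the two descriptions agree. The standard examples
are the theorems of Kraus, Lehmann and Magidor \cite{klm} on cumulative and
preferential models.

Reiter's default logic \cite{reiter} falls outside those theorems. Its skeptical
consequence relation satisfies cut but not cautious monotony \cite{makinson}.
Zhang \cite{zhang} obtained a converse by moving to Scott's information systems:
every abstract nonmonotonic system, whose main axioms are reflexivity and cut, is
induced by a normal default structure. His construction takes two liberties. It
designs its own consistency predicate, and it adds a token for every finite
consistent set. A footnote there shows that new tokens cannot always be avoided.

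In Reiter's logic the first liberty is gone, since consistency is classical. This
paper determines how much of the second is needed. We work with finite
propositional languages. Defaults are as Reiter defined them, so they need not be
normal and may have several justifications. We place no bound on the number or the
length of the defaults. The results are as follows.

\begin{itemize}
\item {\em Representation.} With auxiliary atoms, cut and the classical closure
conditions characterize skeptical default inference (Theorem~\ref{rep}). Let $h(n)$
be the least number of auxiliary atoms that suffices for all such relations on $n$
atoms.

\item {\em The number of auxiliary atoms.} Our main result, Theorem~\ref{main},
determines $h(n)$ to within $1+o(1)$. No constant bounds $h$. Yet two atoms suffice
for every language that could ever be written down, and the first $n$ for which $k$
atoms fail grows with $k$ faster than every multiply recursive function. The
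statement that $h$ is unbounded is therefore true but unprovable in the fragment
$I\Sigma_2$ of Peano arithmetic.

\item {\em Limits of axiomatization.} For no fixed $k$ does a set of rules
characterize the relations representable with $k$ auxiliary atoms. The case $k=0$
is the representation problem in its usual form. There we prove NP-completeness,
for relations given by their tables, and we rule out every finite set of first-order
postulates without any complexity assumption (Theorem~\ref{fixed}).
\end{itemize}

The slow growth has a simple source. Distinct extensions of one premise must be
incomparable, while their restrictions to the original language may be nested. The
auxiliary atoms are needed only to make nested theories incomparable. Up to an
application of Ramsey's theorem, this is the problem of writing a long list of words
none of which is a subsequence of another. Such lists are finite by Higman's lemma,
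but they can be extremely long.

\bigskip

{\bf Related work}. The axiomatic approach goes back to Gabbay \cite{gabbay} and
Makinson \cite{makinson}. The idea of labelling the intended extensions by new
symbols is taken from Zhang \cite{zhang}, who builds on work with Rounds \cite{zr}.
Marek, Treur and Truszczy\'nski \cite{mtt} proved that the extension families of
finite default theories are the finite antichains of finitely generated theories.
Their result concerns a single premise. Our Lemma~\ref{realize} treats all premises
at once and uses two of their devices, multiple justifications and defaults that
eliminate extensions. Long lists of words were studied by Friedman \cite{friedman},
who also showed that their finiteness is unprovable in $I\Sigma_2$. Schmitz and
Schnoebelen \cite{ss} give upper bounds for their length. Holmgren and Wu \cite{hw}
combine the theorems of Ramsey and Higman, as we do in Lemma~\ref{ramsey}, for a
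problem in cryptography. Non-characterizability results are known in belief revision
\cite{bennaim,ty}, where Tur\'an and Yaggie introduced methods from finite model
theory. We know of no earlier determination of $h$, or of the complexity of
representing a consequence relation in Reiter's logic.

\section{Default logic over a finite language}

This section recalls the definitions of \cite{reiter} in semantic form.

\subsection{Extensions}

Let $U$ be the set of valuations of a finite set of atoms. We identify formulas and
deductively closed theories with their sets of models, so that a smaller subset of
$U$ is a stronger theory. A {\em default} is an expression
$$\default{A}{J_1,\ldots,J_m}{G}\qquad (m\geq 1)$$
whose prerequisite $A$, justifications $J_i$ and consequent $G$ are subsets of $U$.

\begin{definition}
Let $D$ be a set of defaults and $S\subseteq U$. A default is {\em $S$-justified}
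if each of its justifications meets $S$. A set $R\subseteq U$ is {\em $S$-closed} if
$R\subseteq A$ implies $R\subseteq G$ for every $S$-justified default in $D$ with
prerequisite $A$ and consequent $G$. The set $S$ is an {\em extension} of a premise
$Z\subseteq U$ if $S$ is the largest $S$-closed subset of $Z$.
\end{definition}

Unions of $S$-closed sets are $S$-closed, so the largest $S$-closed subset of $Z$
exists. It is the set of models of Reiter's theory $\Gamma(S)$. No default is
$\emptyset$-justified, so every extension of a nonempty premise is nonempty. We omit
background facts, since a fact $G$ has the same effect on nonempty extensions as the
default $U:U/G$.

The next lemma is a form of two well-known properties of extensions.

\begin{lemma}\label{basic}
Let $S$ be an extension of $Z$.
\begin{enumerate}
\item If $S\subseteq Z'\subseteq Z$, then $S$ is an extension of $Z'$.
\item If $S'$ is an extension of some premise and $S\subseteq S'\subseteq Z$, then
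$S=S'$.
\end{enumerate}
\end{lemma}

\begin{proof}
The first item is immediate. For the second, every $S$-justified default is
$S'$-justified. Since $S'$ is $S'$-closed, it is an $S$-closed subset of $Z$. Hence
$S'\subseteq S$. \qed
\end{proof}

\subsection{Auxiliary atoms}

Divide the atoms into $n$ {\em visible} and $k$ {\em auxiliary} ones. Let $W$ be the
set of the $2^n$ valuations of the visible atoms, and let $L=\{0,1\}^k$. Then
$U=W\times L$. Write $\pi:U\to W$ for the projection. The visible part of a theory
$S\subseteq U$ is $\pi S$. An extension of a visible premise $X\subseteq W$ means an
extension of $X\times L$. Define
$$C_D(X):=\bigcup\{\pi S\mid S\text{ is an extension of }X\}.$$
A visible formula $Y$ is a skeptical consequence of $X$, that is, it holds in every
extension of $X$, exactly when $C_D(X)\subseteq Y$.

\section{Axioms for skeptical consequence}

Consider a relation $\nmc$ between visible formulas that satisfies reflexivity, left
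logical equivalence, right weakening, and conjunction of conclusions \cite{klm}.
These classical closure conditions say that there is a map $C$ with $C(X)\subseteq X$
such that $X\nmc Y$ if and only if $C(X)\subseteq Y$. The rule of (cautious) cut,
$$X\nmc Y\;\&\;X\cap Y\nmc Z\;\Rightarrow\;X\nmc Z,$$
then becomes the second condition below.

\begin{definition}
A {\em cut system} on $n$ atoms is a map $C:2^W\to 2^W$ such that
\begin{enumerate}
\item $C(X)\subseteq X$,
\item $C(X)\subseteq Y\subseteq X\Rightarrow C(X)\subseteq C(Y)$.
\end{enumerate}
It {\em preserves consistency} if $C(X)\neq\emptyset$ whenever $X\neq\emptyset$. It
is {\em cumulative} if it also satisfies cautious monotony, so that
$C(X)\subseteq Y\subseteq X$ implies $C(X)=C(Y)$. It is {\em $k$-representable} if
$C=C_D$ for some $D$ with at most $k$ auxiliary atoms.
\end{definition}

\begin{theorem}[Makinson \cite{makinson}]\label{sound}
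Every $C_D$ is a cut system.
\end{theorem}

\begin{proof}
Clearly $C_D(X)\subseteq X$. If $C_D(X)\subseteq Y\subseteq X$, then every extension
of $X$ is an extension of $Y$, by Lemma~\ref{basic}(1). \qed
\end{proof}

\section{Representation theorems}

We now prove the converse of Theorem~\ref{sound}, and reduce the count of auxiliary
atoms to a question about finite sets.

\begin{definition}
A {\em $k$-tagging} of a finite set $V$ assigns to each nonempty $E\subseteq V$ a set
$\tau(E)\subseteq V\times\{0,1\}^k$ with projection $E$, in such a way that
$\tau(E)\not\subseteq\tau(E')$ whenever $E\neq E'$. Let $t(N)$ be the least $k$ for
which an $N$-element set has a $k$-tagging.
\end{definition}

Taggings exist, since for large $k$ each $E$ can have its own element of
$\{0,1\}^k$. A $k$-tagging yields a $(k+1)$-tagging by taking products with
$\{0,1\}$. It also restricts to every subset of $V$, so $t$ is nondecreasing.

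\begin{theorem}\label{rep}
Every cut system is $k$-representable for some $k$. Let $h(n)$ be the least $k$ such
that all cut systems on $n$ atoms are $k$-representable. For $n\geq2$,
$$t(\lfloor 2^n/3\rfloor)\;\leq\;h(n)\;\leq\;t(2^n).$$
The lower bound holds even for systems that preserve consistency.
\end{theorem}

\begin{example}\label{ex}
Let $W=\{u,v,m,m'\}$. Put
$$C(\{u,v,m\})=\{u,v\},\qquad C(\{u,v,m'\})=\{u\},$$
$$C(\{u,m\})=C(\{v,m\})=\{m\},$$
and $C(X)=X$ otherwise. This is a cut system. Suppose $C=C_D$. An extension of
$\{u,v,m\}$ cannot have visible part $\{u\}$, for it would then be an extension of
$\{u,m\}$. The same goes for $\{v\}$, so its visible part is $\{u,v\}$. The premise
$\{u,v,m'\}$ has an extension with visible part $\{u\}$. Without auxiliary atoms
these two extensions contradict Lemma~\ref{basic}(2). One auxiliary atom removes the
conflict, since $\{u\}\times\{0,1\}$ and $\{u,v\}\times\{0\}$ are incomparable.

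The example also shows why we allow defaults that are not normal. Suppose $D$ were
normal, and let $S$ be an extension of $\{u,v,m\}$. The generating defaults of $S$
lead from $\{u,m\}$ to the nonempty set $S\cap(\{u\}\times L)$. By Reiter's
semi-monotonicity theorem \cite{reiter}, this set contains an extension of $\{u,m\}$
under $D$. That contradicts $C(\{u,m\})=\{m\}$.
\end{example}

The general construction rests on the fact that Lemma~\ref{basic} lists the only
constraints on extensions.

\begin{lemma}\label{realize}
Let $\mathcal F$ be a set of pairs $(Z,S)$ with
$\emptyset\neq S\subseteq Z\subseteq U$. Suppose that $S\subseteq S'\subseteq Z$
implies $S=S'$ whenever $(Z,S),(Z',S')\in\mathcal F$. Then there is a set $D$ of
defaults under which the extensions of each nonempty $Y\subseteq U$ are exactly the
sets $S$ such that $S\subseteq Y\subseteq Z$ for some $(Z,S)\in\mathcal F$.
\end{lemma}

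\begin{proof}
Write $\langle S\rangle$ for the list of the singletons contained in $S$. A default
with justifications $\langle S\rangle$ is $R$-justified if and only if
$S\subseteq R$. Call a set {\em listed} if it is the second component of a pair in
$\mathcal F$. Let $D$ consist of the defaults
$$\default{Z}{\langle S\rangle}{S}\quad\text{for }(Z,S)\in\mathcal F,\qquad
\default{T}{\langle T\rangle}{\emptyset}\quad\text{for nonempty unlisted }T.$$

Let $(Z,S)\in\mathcal F$ and $S\subseteq Y\subseteq Z$. Consider an $S$-justified
default whose prerequisite contains $S$. It is not of the second kind, since that
would give $T=S$. So it comes from a pair $(Z',S')$ with
$S'\subseteq S\subseteq Z'$, and $S'=S$ by hypothesis. Thus $S$ is $S$-closed. Every
$S$-closed subset of $Y$ lies in $Z$, and hence in $S$. So $S$ is an extension of $Y$.

Conversely, let $R$ be an extension of a nonempty $Y$. Since $R$ is nonempty and
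$R$-closed, it is listed. If $R=Y$, we are done. Otherwise $Y$ is not $R$-closed, so
some $R$-justified default has a prerequisite containing $Y$. It is not of the second
kind, since $T\subseteq R\subsetneq Y\subseteq T$ is impossible. So there is
$(Z,S)\in\mathcal F$ with $S\subseteq R\subseteq Y\subseteq Z$. As $R$ is $R$-closed,
$R=S$. \qed
\end{proof}

For the lower bound we force the situation of Example~\ref{ex} for all subsets of a
given set at once.

\begin{lemma}\label{force}
Let $N\geq1$ and $3N\leq 2^n$. There is a consistency-preserving cut system on $n$
atoms that is $k$-representable only if $t(N)\leq k$.
\end{lemma}

\begin{proof}
Choose an $N$-element set $V\subseteq W$ and $2N$ further valuations $v^+,v^-$
$(v\in V)$, called markers. For nonempty $E\subseteq V$ let
$$\mu_E:=\{v^+\mid v\in E\}\cup\{v^-\mid v\in V\setminus E\}.$$
For $Y\subseteq V$ define
$$C(Y\cup\mu_E):=\begin{cases}E&\text{if }E\subseteq Y,\\
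\mu_E&\text{otherwise.}\end{cases}$$
Put $C(X):=X$ for all other $X$.

Cut needs checking only for $X=Y\cup\mu_E$. Let $C(X)\subseteq X'\subseteq X$. If
$\mu_E\not\subseteq X'$, then $X'$ has fewer than $N$ markers, so
$C(X')=X'\supseteq C(X)$. Otherwise $X'=Y'\cup\mu_E$, where $E\subseteq Y'$ if and
only if $E\subseteq Y$. Then $C(X')=C(X)$.

Suppose $C=C_D$. For each nonempty $E\subseteq V$ we have $C(V\cup\mu_E)=E$. So
$V\cup\mu_E$ has an extension $\tau(E)$, and $E_0:=\pi\tau(E)$ is a nonempty subset
of $E$. By Lemma~\ref{basic}(1), $\tau(E)$ is an extension of $E_0\cup\mu_E$. Hence
$E_0\subseteq C(E_0\cup\mu_E)$, which forces $E_0=E$. By the same lemma, all the sets
$\tau(E)$ are extensions of $V$. They are pairwise incomparable by
Lemma~\ref{basic}(2), so $\tau$ is a tagging of $V$. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{rep}]
The lower bound is Lemma~\ref{force}. Let $C$ be a cut system and $\tau$ a
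$k$-tagging of $W$. The set
$$\mathcal F:=\{(X\times L,\ \tau(C(X)))\mid C(X)\neq\emptyset\}$$
satisfies the hypothesis of Lemma~\ref{realize}, because its second components form
an antichain. The resulting defaults give
$$C_D(Y)=\bigcup\{C(X)\mid C(X)\subseteq Y\subseteq X\}.$$
By cut, each term is contained in $C(Y)$, and the term for $X=Y$ is $C(Y)$ itself.
So $C_D=C$. \qed
\end{proof}

The construction can preserve credulous inference as well.

\begin{corollary}
Any set of defaults with $n$ visible atoms and finitely many auxiliary atoms can be
replaced by one with at most $h(n+2)$ auxiliary atoms, without changing the family of
visible parts of the extensions of any visible premise.
\end{corollary}

\begin{proof}
We have $t(2^n)\leq h(n+2)$ by Theorem~\ref{rep}. Take a $t(2^n)$-tagging $\tau$ of
$W$, and apply Lemma~\ref{realize} to the pairs $(X\times L,\tau(\pi S))$, where $S$
is a nonempty extension of $X$ under the given defaults. Lemma~\ref{basic}(1) shows
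that no premise gains a new visible part. \qed
\end{proof}

Zhang's second theorem relates cautious monotony to unique extensions. In Reiter's
logic its counterpart needs no auxiliary atoms.

\begin{corollary}
A consistency-preserving cut system is cumulative if and only if it is represented,
without auxiliary atoms, by defaults under which every premise has exactly one
extension.
\end{corollary}

\begin{proof}
Let $C$ be cumulative. If $C(X)\subseteq C(X')\subseteq X$, then
$C(X)=C(C(X'))=C(X')$. So Lemma~\ref{realize} applies to the pairs $(X,C(X))$ with
$X\neq\emptyset$. The extensions of a nonempty $Y$ are the sets $C(X)$ with
$C(X)\subseteq Y\subseteq X$, and they all equal $C(Y)$. The converse follows from
Lemma~\ref{basic}(1). \qed
\end{proof}

\section{The number of auxiliary atoms}

Call a list of words $w_1,\ldots,w_N$ {\em bad} if each $w_i$ has length $i$ and no
$w_i$ is a subsequence of a later $w_j$. Subsequences need not be contiguous.
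Higman's lemma \cite{higman} implies that there is no infinite bad list over a finite
alphabet. By K\"onig's lemma, the bad lists over $\ell$ letters have a maximum length
$B(\ell)$. The function $B$ is nondecreasing, and $B(\ell)\geq\ell$. Let $B^{-1}(n)$
be the least $\ell$ with $B(\ell)\geq n$.

Put $\Ack_1(x)=2x$, and let $\Ack_{j+1}(x)$ be the result of applying $\Ack_j$ to $1$
a total of $x$ times. Logarithms are to base $2$.

\begin{theorem}\label{main}
The function $h$ has the following properties.
\begin{enumerate}
\item $h(n)\to\infty$, and
$$\log\log B^{-1}(n)-o(1)\;\leq\;h(n)\;\leq\;\log\log B^{-1}(n)+1+o(1).$$
\item For every multiply recursive function $f$ and all sufficiently large $k$, we
have $h(n)\leq k$ for all $n\leq f(k)$.
\item $h(n)=2$ whenever $5\leq n\leq\Ack_{7198}(158385)$.
\item The sentence ``for every $k$ there is an $n$ with $h(n)>k$'' is not provable in
$I\Sigma_2$.
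\end{enumerate}
\end{theorem}

The first two lemmas translate between taggings and bad lists.

\begin{lemma}\label{words}
If $k\geq1$ and $\ell\leq\binom{2^k}{2^{k-1}}$, then $t(B(\ell))\leq k$.
\end{lemma}

\begin{proof}
Take as letters $\ell$ distinct subsets of $\{0,1\}^k$ of size $2^{k-1}$. Let
$w_1,\ldots,w_N$ be a bad list over them, with $N=B(\ell)$. For
$E=\{e_1<\cdots<e_i\}\subseteq\{1,\ldots,N\}$ put
$$\tau(E):=\bigcup_{p=1}^{i}\ \{e_p\}\times w_i(p),$$
where $w_i(p)$ is the $p$th letter of $w_i$. Suppose $\tau(E)\subseteq\tau(E')$ with
$E\neq E'$. Then $E\subsetneq E'$. No letter properly contains another, so the two
sets carry the same letter at each point of $E$. Thus $w_{|E|}$ is a subsequence of
$w_{|E'|}$, a contradiction. \qed
\end{proof}

\begin{lemma}\label{ramsey}
There is a nondecreasing primitive recursive function $\rho$ such that $t(N)\leq k$
implies $N<\rho(B(2^{2^k}))$.
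\end{lemma}

\begin{proof}
The finite Ramsey theorem, applied once for each size, gives a nondecreasing
primitive recursive $\rho$ with the following property. Suppose that, for each
$i\leq x+1$, the $i$-element subsets of a set with at least $\rho(x)$ elements are
coloured with at most $x^{x+1}$ colours. Then there is an $(x+1)$-element set $H$
such that the colour of a subset of $H$ depends only on its size.

Let $\ell=2^{2^k}$ and $x=B(\ell)\geq\ell$. Suppose that $\tau$ is a $k$-tagging of
$\{1,\ldots,N\}$ and $N\geq\rho(x)$. Colour $E=\{e_1<\cdots<e_i\}$ by the word whose
$p$th letter is $\{\lambda\in\{0,1\}^k\mid(e_p,\lambda)\in\tau(E)\}$. There are at
most $\ell$ letters. Take $H$ as above, and let $w_i$ be the colour of its
$i$-element subsets.

The list $w_1,\ldots,w_{x+1}$ is too long to be bad. So $w_i$ is a subsequence of
$w_j$ for some $i<j$. Take a $j$-element set $E'\subseteq H$, and let $E$ consist of
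its elements in the positions of this subsequence. Then $\tau(E)\subseteq\tau(E')$, a
contradiction. \qed
\end{proof}

To match these bounds we show that a few extra letters absorb $\rho$. We use the
fast-growing hierarchy, with the conventions of \cite{ss}. The fundamental sequences
are $(\gamma+\omega^{\beta+1})_x=\gamma+\omega^\beta(x+1)$ and
$(\gamma+\omega^\lambda)_x=\gamma+\omega^{\lambda_x}$ for limit $\lambda$. Put
$\pr_x(\alpha+1)=\alpha$ and $\pr_x(\lambda)=\pr_x(\lambda_x)$. Then
$$H^0(x)=x,\qquad H^\alpha(x)=H^{\pr_x(\alpha)}(x+1)\quad(\alpha>0),\qquad
F_\beta=H^{\omega^\beta}.$$
We need two standard facts \cite{fw}. The function $F_\omega$ eventually dominates
every primitive recursive function, and every multiply recursive function is
eventually dominated by $F_{\omega^r}$ for some finite $r$. The coding of ordinals in
the next proof is the familiar one behind the order type of Higman's ordering
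\cite{djp}.

\begin{lemma}\label{growth}
For each $r\geq1$ and all sufficiently large $\ell$,
$$B(\ell+r+4)\geq F_{\omega^r}(\lfloor\log B(\ell)\rfloor).$$
Consequently:
\begin{enumerate}
\item if $f$ is primitive recursive, then $f(B(\ell))\leq B(\ell+5)$ for all large
$\ell$;
\item $B$ eventually dominates every multiply recursive function.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $s=\lfloor\log B(\ell)\rfloor$. Take $\ell$ so large that
$(x+2)^{r+1}+x\leq2^x$ for all $x\geq s$. Put $\alpha_s=\pr_s(\omega^{\omega^r})$,
and $\alpha_{x+1}=\pr_{x+1}(\alpha_x)$ as long as $\alpha_x>0$. Since
$F_{\omega^r}(s)=H^{\alpha_x}(x+1)$ at every step, this defines a strictly decreasing
sequence for $s\leq x<F_{\omega^r}(s)$.

An ordinal below $\omega^{\omega^r}$ has a normal form $\sum_i\omega^{\beta_i}c_i$,
where $\beta_i=\sum_{j<r}\omega^jd_{ij}$ and both sums are written in decreasing
order. Call the integers $c_i$ and $d_{ij}$ its coefficients. For $\beta>0$ we have
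$$\pr_x(\gamma+\omega^\beta)=
\gamma+\omega^{\pr_x(\beta)}x+\pr_x(\omega^{\pr_x(\beta)}).$$
It follows by induction that all coefficients of $\alpha_x$ are at most $x$.

We code each $\alpha<\omega^{\omega^j}$ by a word $\code_j(\alpha)$ over the letters
$a_0,\ldots,a_j$. For finite $\alpha$ let $\code_0(\alpha)=a_0^\alpha$. Let
$\code_{j+1}(0)$ be empty. For $0<\alpha<\omega^{\omega^{j+1}}$, write
$\alpha=\Omega^p\delta_p+\cdots+\delta_0$ in base $\Omega=\omega^{\omega^j}$, with
$\delta_p\neq0$, and put
$$\code_{j+1}(\alpha)=\code_j(\delta_p)\,a_{j+1}\cdots\code_j(\delta_0)\,a_{j+1}.$$
If the code of $\alpha$ is a subsequence of the code of $\alpha'$, then
$\alpha\leq\alpha'$. Indeed, either $\alpha$ has fewer digits than $\alpha'$, or the
separators are matched in order and induction applies to each digit. If the
coefficients of $\alpha$ are at most $x$, then so are $p$ and the coefficients of its
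digits. By induction $\code_j(\alpha)$ then has length less than $(x+2)^{j+1}$.

For $s\leq x<F_{\omega^r}(s)$ and $2^x\leq i<2^{x+1}$, let $w_i$ consist of
$\code_r(\alpha_x)$, followed by the $x$-digit binary numeral for $i-2^x$, followed
by enough copies of a padding letter to reach length $i$. This uses $r+4$ letters.
Two words with the same $x$ have different numerals of equal length. A word with
smaller $x$ codes a larger ordinal. In neither case is the earlier word a subsequence
of the later one. Take $w_1,\ldots,w_{2^s-1}$ from a bad list over $\ell$ other
letters. The whole list is bad, and its length is
$2^{F_{\omega^r}(s)}-1\geq F_{\omega^r}(s)$.

For the two consequences we may assume that $f$ is nondecreasing. Note that
$\ell\leq B(\ell)<2^{s+1}$. If $f$ is primitive recursive, then for large $\ell$
$$f(B(\ell))\leq f(2^{s+1})\leq F_\omega(s)\leq B(\ell+5).$$
If $f$ is multiply recursive, choose $r$ such that $F_{\omega^r}$ eventually
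dominates $s\mapsto f(2^{s+2})$. Then
$f(\ell+r+4)\leq f(2^{s+2})\leq B(\ell+r+4)$ for large $\ell$. \qed
\end{proof}

The last lemma shows that a single auxiliary atom fails early.

\begin{lemma}\label{seven}
$t(7)\geq2$.
\end{lemma}

\begin{proof}
Suppose $\tau$ is a $1$-tagging of a seven-element set, and let $|E|\geq2$. The set
$\tau(E)$ cannot contain both $(v,0)$ and $(v,1)$, since it would then contain
$\tau(\{v\})$. So it is the graph of a function $f_E:E\to\{0,1\}$. Let $\Phi(E)$ be
the set of functions $E\to\{0,1\}$ that extend no $f_{E'}$ with $E'\subsetneq E$ and
$|E'|\geq2$. Then $f_E\in\Phi(E)$. For each such $E'$, the members of $\Phi(E)$
restrict to members of $\Phi(E')\setminus\{f_{E'}\}$.

If $|E|=3$, then $\Phi(E)$ omits a pattern on every pair of points. So
$|\Phi(E)|\leq4$ by Sauer's lemma \cite{sauer}. Now let $|E|=i\geq4$, and suppose that
$|\Phi(E')|\leq j\leq4$ for all $E'$ of size $i-1$. Any $j$ distinct functions remain
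distinct on some set of $j-1$ points \cite{bondy}, and hence on some $E'\subsetneq E$
of size $i-1$. At most $j-1$ restrictions are available there, so
$|\Phi(E)|\leq j-1$. For $|E|=4,5,6,7$ we obtain the bounds $3,2,1,0$. The last
contradicts $f_E\in\Phi(E)$. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{main}]
(1) The function $t$ is nondecreasing, and it is unbounded by Lemma~\ref{ramsey}. So
$h(n)\to\infty$ by Theorem~\ref{rep}. Let $n$ be large, and put $k=h(n)$ and
$\ell=2^{2^k}$. Theorem~\ref{rep} and Lemmas~\ref{ramsey} and~\ref{growth} give
$$n\leq\lfloor2^n/3\rfloor<\rho(B(\ell))\leq B(\ell+5).$$
Next put $\ell'=\binom{2^{k-1}}{2^{k-2}}$. Since $t(2^n)\geq k$,
Lemma~\ref{words} gives $B(\ell')<2^n$. By Lemma~\ref{growth},
$2^{B(\ell'-5)}\leq B(\ell')$, and so $B(\ell'-5)<n$. Therefore
$$\ell'-5<B^{-1}(n)\leq\ell+5.$$
Finally, $\log\log(\ell'-5)=k-1-o(1)$ and $\log\log(\ell+5)=k+o(1)$.

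(2) For large $k$ we have $2^{f(k)}\leq B(k)$ by Lemma~\ref{growth}. If $n\leq f(k)$,
then $h(n)\leq t(2^n)\leq t(B(k))\leq k$ by Lemma~\ref{words}.

(3) For $n\geq5$ we have $h(n)\geq t(7)\geq2$. For the upper bound we use a theorem
of Friedman \cite{friedman}, obtained with the help of computations by Dougherty.
It states that there is a sequence $x_1,\ldots,x_m$ over three letters, with
$m>\Ack_{7198}(158386)$, in which no block $x_i\cdots x_{2i}$ is a subsequence of a
later such block. The blocks have lengths $2,3,\ldots,\lfloor m/2\rfloor+1$. Taking a
fourth letter as $w_1$ gives $B(4)>m/2$. With $y=\Ack_{7198}(158385)$ we have
$m>\Ack_{7197}(y)\geq2^{y+1}$. So $2^n\leq B(4)$ for $n\leq y$. Since
$4\leq\binom42$, Lemma~\ref{words} gives $h(n)\leq2$.

(4) The relation $h(n)>k$ is primitive recursive, since it can be decided by
searching through all maps $C$ and all sets of defaults on $n+k$ atoms. If $I\Sigma_2$
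proved the sentence, the least $n$ with $h(n)>k$ would be a provably total recursive
function of $k$ in $I\Sigma_2$. All such functions are multiply recursive \cite{fw}.
This contradicts (2). \qed
\end{proof}

\section{Postulates for a fixed vocabulary}

A {\em postulate} is a first-order sentence in the language of Boolean algebras with
an extra binary symbol $\nmc$. It is interpreted in $2^W$, with $X\nmc Y$ meaning
$C(X)\subseteq Y$. A {\em rule} is a universal postulate. Cut, cautious monotony,
reasoning by cases and rational monotony are all rules. A set of postulates
{\em characterizes} a class of cut systems if, for every $n$, it holds in exactly
those cut systems on $n$ atoms that belong to the class.

\begin{theorem}\label{fixed}
\begin{enumerate}
\item For each $k\geq0$, no set of rules characterizes the $k$-representable systems.
\item It is NP-complete to decide whether a cut system, given by its full table of
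values, is $0$-representable.
\item No finite set of postulates characterizes the $0$-representable systems.
\end{enumerate}
\end{theorem}

Items 2 and 3 come from one construction. Let $\mathcal H$ be a hypergraph on
$m\geq3$ vertices whose edges have three elements each. It is {\em $2$-colourable} if
its vertices can be coloured red and blue so that every edge contains both colours.
We build a cut system with only $O(\log m)$ valuations, so that its table has
polynomial size.

First we name the vertices by a superimposed code \cite{ks}. Let
$d=\lceil\log m\rceil$, and consider the words of length $3d$ over $16$ letters. At
most $2^{3d}16^{2d}$ of them agree with a given word in $d$ or more positions, which
is a fraction $2^{-d}$ of all words. A greedy choice therefore finds, in polynomial
time, $m$ words any two of which agree in fewer than $d$ positions. Assign them to the
vertices. Regard the word of vertex $x$ as a $3d$-element subset $c_x$ of
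$I=\{1,\ldots,3d\}\times\{1,\ldots,16\}$, and put $c_S=\bigcup_{x\in S}c_x$. Then
\begin{equation}\label{cover}
\text{if }|S|\leq3\text{ and }c_x\subseteq c_S,\text{ then }x\in S.
\end{equation}

Let $W$ consist of $I$, five more elements $a,b,p,q,z$, and enough unused elements to
reach the next power of two. We write $X+a$ and $X-a$ for adding and removing an
element. For each vertex $x$ and each edge $K$ put
$$M_x=c_x+a+b,\qquad P_x=c_x+a,\qquad Q_x=c_x+b,$$
$$X_K^+=c_K+a+b+p,\qquad X_K^-=c_K+a+b+q.$$
Let $\mathcal P$ consist of the following pairs, for every edge $K$:
\begin{enumerate}
\item[(i)] $(c_S+a+b+z,\ c_S)$ for $S\subseteq K$ with $|S|\geq2$;
\item[(ii)] $(X_K^+,c_K)$ and $(X_K^-,c_K)$;
\item[(iii)] $(X-y,E)$ for $X\in\{X_K^+,X_K^-\}$, $x\in K$, $y\in X\setminus M_x$ and
$E\in\{M_x,P_x,Q_x\}$;
\item[(iv)] $(X_K^+,M_x)$ and $(X_K^-,P_x)$ for $x\in K$.
\end{enumerate}
Define
$$C_{\mathcal H}(Y):=\bigcup\{E\mid (X,E)\in\mathcal P,\ E\subseteq Y\subseteq X\}.$$
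This is a cut system. Indeed, if $C_{\mathcal H}(Y)\subseteq Y'\subseteq Y$, then
every pair that contributes to $Y$ contributes to $Y'$.

The idea is that a representation may either use $M_x$ as an extension or split it
into $P_x$ and $Q_x$. The premise $X_K^+$ requires some vertex of $K$ to take the first
option, and $X_K^-$ requires some vertex to take the second.

\begin{lemma}\label{tocolour}
If $C_{\mathcal H}$ is $0$-representable, then $\mathcal H$ is $2$-colourable.
\end{lemma}

\begin{proof}
Fix a representation. Colour $x$ red if $M_x$ is an extension of some premise, and
blue otherwise. Let $K$ be an edge.

Let $S\subseteq K$ with $|S|\geq2$. Only pairs of type (i) involve $z$, so
$C_{\mathcal H}(c_S+a+b+z)=c_S$. This premise therefore has an extension contained in
$c_S$. By Lemma~\ref{basic}(2), neither $c_S+a$ nor $c_S+a+b$ is an extension of any
premise.

Let $X$ be $X_K^+$ or $X_K^-$. Since $a\in C_{\mathcal H}(X)$, some extension $G$ of
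$X$ contains $a$. It is an extension of itself, so $G=C_{\mathcal H}(G)$ is a union of
second components of pairs in $\mathcal P$. Hence $G$ is $c_S+a$ or $c_S+a+b$ for a
nonempty $S$, and $S\subseteq K$ by (\ref{cover}). By the preceding paragraph
$|S|=1$. So $G$ is $P_x$ or $M_x$ for some $x\in K$.

Suppose $X=X_K^+$. By (\ref{cover}), and since $y\neq b$ in (iii), the only first
component containing $X-b$ is $X$. So $C_{\mathcal H}(X-b)=c_K$. If $G$ were $P_x$, it
would be an extension of $X-b$ containing $a$, which is impossible. Thus $G=M_x$, and
$K$ has a red vertex.

Suppose $X=X_K^-$. The only first component containing $X$ is $X$, so
$C_{\mathcal H}(X)=c_K+a$. Thus $G=P_x$. Since $P_x\subsetneq M_x\subseteq X$,
Lemma~\ref{basic}(2) shows that $x$ is blue. \qed
\end{proof}

\begin{lemma}\label{fromcolour}
If $\mathcal H$ is $2$-colourable, then $C_{\mathcal H}$ is $0$-representable.
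\end{lemma}

\begin{proof}
Fix a colouring. Let $\mathcal T$ consist of all second components of pairs in
$\mathcal P$, except the sets $M_x$ with $x$ blue. Let $\mathcal F$ consist of the
pairs $(Y,E)$ such that $E\subseteq Y\subseteq X$ for some $(X,E)\in\mathcal P$ and
$E$ is a maximal member of $\{T\in\mathcal T\mid T\subseteq Y\}$. By maximality,
Lemma~\ref{realize} applies. It gives defaults $D$ with
$C_D(Y)\subseteq C_{\mathcal H}(Y)$ for all $Y$.

For the reverse inclusion, let $(X,E)\in\mathcal P$ and $E\subseteq Y\subseteq X$. We
must cover $E$ by sets $E'$ with $(Y,E')\in\mathcal F$. By (\ref{cover}), the only
proper inclusions between second components are $P_x,Q_x\subsetneq M_x$ and
$c_S\subsetneq c_K$ for $S\subsetneq K$.

For types (i) and (ii), $E$ itself is maximal in $Y$, so $(Y,E)\in\mathcal F$.

For type (iii), all of $M_x,P_x,Q_x$ are paired with the same first component. If $x$
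is red and $M_x\subseteq Y$, then $(Y,M_x)\in\mathcal F$. Otherwise those of
$P_x,Q_x$ that lie in $Y$ are maximal there, and they cover $E$.

For type (iv) there are three cases. If $M_x\not\subseteq Y$, then $E=P_x$, and it is
maximal in $Y$. If $M_x\subseteq Y\neq X$, then $Y\subseteq X-y$ for some
$y\in X\setminus M_x$, and the argument for type (iii) applies. Finally let $Y=X$.
Then $(Y,c_K)\in\mathcal F$. If $X=X_K^+$, the rest of $E$ is covered by $M_{x'}$ for
a red $x'\in K$. If $X=X_K^-$, it is covered by $P_{x'}$ for a blue $x'\in K$. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{fixed}]
(1) Let $C$ be any cut system. By Theorem~\ref{rep}, $C=C_D$ for some $D$. Declare
all atoms of $D$ visible. This gives a $0$-representable system, and
$X\mapsto X\times L$ embeds the structure of $C$ in it. Universal sentences pass to
substructures. So a rule that holds in all $k$-representable systems holds in all cut
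systems. By Theorem~\ref{main}, some cut system is not $k$-representable.

(2) By Lemmas~\ref{basic} and~\ref{realize}, $C$ is $0$-representable if and only if
some $\mathcal F$ satisfies the hypothesis of Lemma~\ref{realize} and
$$C(Y)=\bigcup\{S\mid(Z,S)\in\mathcal F,\ S\subseteq Y\subseteq Z\}
\quad\text{for all }Y.$$
Such an $\mathcal F$ can be guessed and checked in time polynomial in the size of the
table.

Deciding $2$-colourability is NP-complete for hypergraphs with edges of size two or
three \cite{lovasz}. Edges of size two can be removed as follows. Add an edge
$\{s_1,s_2,s_3\}$ on new vertices, and replace each $\{x,y\}$ by the three edges
$\{x,y,s_i\}$. Lemmas~\ref{tocolour} and~\ref{fromcolour} now give NP-hardness.

(3) For fixed $m$, the set $W$ and the codes do not depend on the edges. Each
statement $C_{\mathcal H}(X)\subseteq Y$ says that certain triples are not edges of
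$\mathcal H$. Quantifiers range over the polynomially many subsets of $W$. A finite
set of postulates characterizing $0$-representability would therefore give circuits
of constant depth, polynomial size and unbounded fan-in for $2$-colourability.

Such circuits would compute parity. Given bits $e_1,\ldots,e_r$ with $r\geq3$, form a
graph with vertices $u_i,u_i'$, where indices are taken modulo $r$. Join $u_i$ to
$u_i'$. Join $u_{i+1}$ to $u_i$ if $e_i=1$, and to $u_i'$ if $e_i=0$. The graph is
$2$-colourable exactly when the number of ones is even. After its edges are replaced
by triples as above, the presence of each triple is a constant, a bit $e_i$, or its
negation. This contradicts the theorem of Furst, Saxe and Sipser \cite{fss} that
parity has no circuits of constant depth and polynomial size. \qed
\end{proof}

\end{document}
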